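\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\head}[1]{\medskip\noindent\underline{\textbf{#1}}\par\smallskip}

\title{\bf Identification and optimal estimation of exposure effects in electronic health records when presence and observation depend on both unmeasured health and the recorded history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lab biomarker enters an electronic health record (EHR) only if the patient visits and a test is ordered. Both decisions respond to unmeasured health and to what the record already shows. Existing methods restrict at least one of these two influences, and in general the two cannot be told apart. We prove that exposure effects can be recovered without telling them apart. The population distribution of the biomarker is identified when the visit intensity is the product of an unspecified positive latent process and an unspecified function of the entire record. Beyond continuity and an exponential tail condition, it is enough that the assay is noisy, or else that ordering depends only on the record and visits without a measurement are retained. No outcome model, frailty distribution or instrument is needed, and visits may themselves change the patient's health. Counterexamples show that these conditions cannot be dropped and that the tail exponent is sharp. We then give a linear programming estimator and show that the minimax risk over Lipschitz models is $\exp\{-\Theta(\sqrt{\log n})\}$.
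\end{abstract}

\section{Introduction}

Biobanks link genetic and social exposures to years of lab results stored in electronic health records (EHR). These results are not collected on a schedule. A value is seen only if the patient comes to the clinic and the clinician orders the test, and both events are related to the value itself. The two sources of selection are known as \textit{informative presence} (IP) and \textit{informative observation} (IO). In the cohort of \citet{du}, 90.5\% of patients had a visit but only 40.8\% had a glucose measurement. An exposure effect in such a cohort is largely a statement about patients whose biomarker was never seen.

Two forces drive IP and IO. The first is \textit{unmeasured health}, which changes over time and includes the biomarker itself. The second is \textit{feedback} from the record: an abnormal result prompts a return visit, a recent test discourages another, and one appointment leads to the next. Inverse intensity weighting allows feedback but excludes unmeasured health \citep{lin,buzkova}. Joint models allow unmeasured health, typically as a time-constant frailty with a specified link to the outcome, and omit feedback or give it a parametric form \citep{liang,du,yang}. The simulations of \citet{du} show large biases when these specifications fail. Those authors leave open both a theory of robustness and an extension with time-varying drivers and latent variables shared by all three processes.

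Behind both problems is a more basic question. If neither force is modeled, do the data determine the exposure effect at all? There is a classical reason for doubt. A heterogeneous population without feedback can produce exactly the same event histories as a homogeneous population with feedback \citep{feller,bates}. The usual strategy of first recovering the visiting process and then correcting for it is therefore unavailable. When visits depend on the unobserved outcome as well as on the record, current practice is sensitivity analysis \citep{smith,yiu,gao}.

This paper has two aims. The first is to answer the identification question. We show that the exposure effect is identified even though the frailty and the feedback are not (Theorem~\ref{thm:id}). The only structural requirement concerns the instant after a visit: the intensity may jump, but by a factor that depends on the record alone. We also show where the result stops (Theorem~\ref{thm:sharp}). In particular, visits without a measurement, whose use was advocated by \citet{du}, can make the difference between identification and its failure. The second aim is to find the statistical cost of this generality. We determine the exact geometric rate at which longer runs of visits remove bias (Theorem~\ref{thm:finite}), and the minimax risk up to the constant in its exponent (Theorem~\ref{thm:rate}).

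Section 2 sets out the framework, reviews earlier work, and presents the identification and estimation results. Section 3 examines what happens when the assumptions are relaxed. Section 4 gives recommendations and limitations. All proofs are in Supplementary Sections S1--S5.

\section{Methods}

\subsection{Framework}

Patients are independent and are followed on $[0,1]$. Each has fully observed covariates $\boldsymbol X$, including the exposure. We condition on $\boldsymbol X$ and drop it from the notation, so every object below may depend on it in any way. Let $U$ collect everything unmeasured. It takes values in an arbitrary measurable space and can be a whole health trajectory.

Biomarker values lie in $\Y\subset\mathbb R$, a finite set or an interval, and $dy$ denotes counting or Lebesgue measure accordingly. Each visit has a mark $z$. This is the measured value $y$, or the symbol $\circ$ for an \textit{empty visit} at which no test is done. A \textit{record} at time $t$ is a list
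\[
h=((t_1,z_1),\dots,(t_j,z_j)),\qquad 0\le t_1\le\dots\le t_j\le t .
\]
Ties represent limits of visits in quick succession. For a sequence of marks $w$, the record $h\oplus w$ is $h$ followed by visits at time $t$ with those marks. We write $H(t)$ for the patient's record of visits before $t$. Given $U=u$ and $H(t)=h$, there are three processes.

The \textbf{visiting process} has intensity $\lambda_u(t,h)$.

The \textbf{observation process} orders a test at a visit with probability $\omega_u(t,h)$. Thus measurements occur with intensity $\xi_u=\lambda_u\omega_u$.

The \textbf{longitudinal process} gives the density $f_u(y\mid t,h)$ of $Y(t)$, the value that a test at time $t$ would return. Its dependence on $h$ allows for treatment.

A \textit{model} consists of these three functions and the law of $U$. The intensity of a visit with mark $z$ is $\kappa_u(z\mid t,h)$, where $\kappa_u(\circ)=\lambda_u(1-\omega_u)$ and $\kappa_u(y)=\xi_uf_u(y)$. Let $h_{l-1}$ be the first $l-1$ visits in $h$, and $h_{<s}$ the visits before time $s$. The likelihood of a record and its marginal density are
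\begin{equation}\label{eq:lik}
L_u(t,h)=\prod_{l=1}^j\kappa_u(z_l\mid t_l,h_{l-1})\exp\Big\{-\int_0^t\lambda_u(s,h_{<s})\,ds\Big\},\qquad p(t,h)=\E L_U(t,h).
\end{equation}
When $p(t,h)>0$, the law of $U$ given the record is $\nu_{t,h}(du)=L_u(t,h)\Prob(U\in du)/p(t,h)$.

We observe $\boldsymbol X$ and the record on $[0,1]$, including for patients with no visits. The target is the law of $Y(t)$ given $\boldsymbol X$ in the whole population. It determines any marginal exposure effect, such as $\boldsymbol\beta$ in a full-rank regression $\E[Y(t)\mid\boldsymbol X]=\beta_0(t)+\boldsymbol\beta^\top\boldsymbol X$.

\subsection{Existing approaches}

\noindent\textbf{Weighting and sensitivity analysis.} \citet{lin} and \citet{buzkova} take $\lambda_u$ to be free of $u$. \citet{smith}, \citet{yiu} and \citet{gao} multiply it by a function of the current outcome that the analyst specifies. In discrete time, \citet{diaz} handles such dependence by means of a shadow variable and a range condition.

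\noindent\textbf{Joint models.} \citet{liang} use a time-constant gamma frailty that enters the mean of the random effects linearly. EHRJoint \citep{du} adds a logistic observation model in measured covariates. GIVEHR \citep{yang} shares one time-constant Gaussian variable among all three processes, and has an extension with past observations in its probit ordering model.

\noindent\textbf{Mixtures without feedback.} If $\kappa_u$ does not depend on $h$, the record is a Cox process, whose law is known to determine that of its random intensity \citep{kallenberg}. \citet{greenshtein} use the corresponding fact for Poisson mixtures to identify a mean under informative sample sizes. This is the closest precedent for Theorem~\ref{thm:id}, but the argument does not survive feedback. Let $N(t)$ count visits. A gamma frailty with mean $1$ and variance $\sigma^2$, with no feedback, gives the same visit process as no frailty and the intensity $\{1+\sigma^2N(t-)\}/(1+\sigma^2t)$.

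\noindent\textbf{Durations and callbacks.} \citet{elbers} and \citet{abbring} separate time-constant heterogeneity from duration or treatment effects in proportional hazard models. We borrow from this literature the idea of examining the instant after an event. The use of repeated contacts to learn about nonrespondents appears in the survey literature \citep{alho}.

\subsection{Our proposal}

\subsubsection{Model specification and assumptions}

The main example is the \textit{product model}
\begin{equation}\label{eq:product}
\lambda_U(t,h)=\eta(t)\,g(t,h),\qquad \omega_U(t,h)=\zeta(t)\,v(t,h),\qquad f_U(y\mid t,h)=f_t(y).
\end{equation}
Here $U=(\eta,\zeta,f)$ consists of latent processes with an unspecified joint law. The positive functions $g$ and $v$ are also unspecified and may depend on every past visit time and result. Our results hold under the following more general conditions.

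\begin{assumption}[Regularity]\label{a:reg}
From any record of positive density, the number of later visits is almost surely finite. For each $t>0$ and each pattern of empty and measured visits, $p(t,h)$ is finite and continuous in the visit times and values, including at ties.
\end{assumption}

\begin{assumption}[Positivity and tails]\label{a:tail}
Always $\xi_u(t,h)>0$. If $t>0$ and $p(t,h)>0$, then $\int\exp\{\epsilon\,\xi_u(t,h)\}\,\nu_{t,h}(du)<\infty$ for some $\epsilon=\epsilon(t,h)>0$.
\end{assumption}

\begin{assumption}[Immediate reaction to a visit]
One of the following holds for all $u,t,h,y$, with an unknown positive function $c$ that does not depend on $u$.
\begin{itemize}
\item[\textup{3E}] \textup{(Empty visits.)} The probability $\omega_u(t,h)=\omega(t,h)\in(0,1)$ is free of $u$, and
\[
\lambda_u(t,h\oplus\circ)=c(t,h)\,\lambda_u(t,h),\qquad f_u(\cdot\mid t,h\oplus\circ)=f_u(\cdot\mid t,h).
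\]
\item[\textup{3M}] \textup{(Measurement error.)} The density $f_u(\cdot\mid t,h)$ is positive on $\Y$, and
\[
\xi_u(t,h\oplus y)=c(t,h,y)\,\xi_u(t,h),\qquad f_u(\cdot\mid t,h\oplus y)=f_u(\cdot\mid t,h).
\]
\end{itemize}
\end{assumption}

Model \eqref{eq:product} satisfies 3E if $\zeta\equiv1$ and $v<1$, and satisfies 3M if $f_t>0$. Outside the product model, Assumption 3 permits any interaction between health and the record that builds up continuously, including effects of treatment on the biomarker. Assumption 3E places no restriction on the reaction to a lab result. Assumption 3M lets ordering depend on $U$, and lets the error distribution be unknown and patient-specific.

Assumptions \ref{a:reg} and \ref{a:tail} are easy to check in \eqref{eq:product}. Suppose that visits are finite in number, all components are continuous, $\eta$ and $\zeta$ are positive, and $f$ is bounded. By dominated convergence, both assumptions hold if $\sup_t\eta(t)$ has an exponential moment. They also hold for a time-constant frailty with any distribution, since $L_u$ then contains the factor $\exp(-\eta\int g)$. So EHRJoint and GIVEHR, with Gaussian errors and continuous components, are special cases. So are models that combine a frailty with dependence on the previous result and on the current error-free biomarker level.

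\subsubsection{Identification}

Fix $(t,h)$, suppress it in the notation, and let $m_u$ be the mean of $f_u$. For $k=0,1,\dots$ define
\begin{equation}\label{eq:run}
q_k(y)=\frac{\int\xi_u^k f_u(y)\,\nu(du)}{\int\xi_u^k\,\nu(du)},\qquad
\mu_k=\frac{\int\xi_u^k m_u\,\nu(du)}{\int\xi_u^k\,\nu(du)},
\end{equation}
the latter when it exists. We want $q_0$, the density of $Y(t)$ among all patients with record $h$. Patients who are measured at $t$ show $q_1$.

A \textit{run} of $k$ visits in quick succession applies the selection $k$ times, and we call $\mu_k$ the $k$-th \textit{run mean}. Write $\circ^{k-1}$ for $k-1$ empty visits. Under 3E, feedback cancels on normalizing over the final value:
\begin{equation}\label{eq:qE}
q_k(y)=\frac{p(t,h\oplus\circ^{k-1}\oplus y)}{\int p(t,h\oplus\circ^{k-1}\oplus y')\,dy'},\qquad k\ge1.
\end{equation}
Under 3M, fix a reference value $y_0$. Given $y_1,\dots,y_k$, let $w_l=(y_1,\dots,y_{l-1},y_0,\dots,y_0)$ have length $k-1$. Then $q_k$ is the last marginal of the probability density
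\begin{equation}\label{eq:qM}
\phi_k(y_1,\dots,y_k)\ \propto\ \prod_{l=1}^k\frac{p(t,h\oplus w_l\oplus y_l)}{p(t,h\oplus w_l\oplus y_0)} .
\end{equation}

Existing methods can be read as rules for extrapolating to $k=0$. Inverse intensity weighting assumes $\mu_0=\mu_1$. In EHRJoint, the frailty given a record without measurements is gamma and the link is linear. Hence $\mu_k$ is linear in $k$ and $\mu_0=2\mu_1-\mu_2$.

In general the data give only the ratios in \eqref{eq:run}, because feedback absorbs their numerators and denominators. The key step is to compare two candidate models by drawing $(\xi,m)$ from one and $(\xi',m')$ independently from the other. Equality of their run means becomes
\[
\E[(\xi\xi')^k(m-m')]=0,\qquad k\ge1 .
\]
This is an ordinary moment problem in the single variable $\xi\xi'$, and it forces the same equality at $k=0$.

\begin{theorem}\label{thm:id}
Consider the class of models satisfying Assumptions \ref{a:reg}, \ref{a:tail} and 3E, or the class satisfying Assumptions \ref{a:reg}, \ref{a:tail} and 3M.
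\begin{itemize}
\item[(a)] In either class, the law of the record determines the law of $Y(t)$ given $H(t)=h$ whenever $t>0$ and $p(t,h)>0$. It therefore determines the population law of $Y(t)$ and every marginal exposure effect.
\item[(b)] In the subclass where $f_u$ does not depend on $h$, it determines the joint law of the biomarker at any distinct positive times, the values being independent given $U$.
\item[(c)] Under 3E, it determines the law that $Y(t)$ would have if $\omega$ were replaced by any other rule $\omega^*(t,h)\in[0,1]$ under which visits remain finite in number.
\end{itemize}
\end{theorem}

Part (b) covers within-patient correlation. Part (c) with $\omega^*=0$ gives the exposure effect in the absence of testing, and so in the absence of any medication that test results would trigger. For Gaussian errors with a common variance, part (a) needs 3M only for $y$ in a known open interval, such as the normal range. Abnormal results may then provoke any reaction.

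\subsubsection{Estimation and optimality}

Only short runs are seen in a finite sample, and their means are estimated with error. The next result shows how much they determine. Say that \textit{heterogeneity is at most} $\Gamma>1$ if $\xi_u(t,h)/\xi_{u'}(t,h)\le\Gamma$ for all $u,u',t,h$. Put
\[
\rho=\frac{\Gamma-1}{\Gamma+1}.
\]

\begin{theorem}\label{thm:finite}
Let $K\ge1$.
\begin{itemize}
\item[(a)] For two models with $\Y\subset[0,1]$ and heterogeneity at most $\Gamma$, the run means at any $(t,h)$ satisfy
\[
|\mu_0-\mu_0'|\le2\rho^K+(1+\Gamma^2)^K\max_{1\le k\le K}|\mu_k-\mu_k'| .
\]
\item[(b)] There are two such models, satisfying Assumptions \ref{a:reg}, \ref{a:tail} and 3E, in which a patient's first $K$ visits have the same law. At the record with no visits they have $\mu_k=\mu_k'$ for $1\le k\le K$, but $|\mu_0-\mu_0'|\ge c_\Gamma\rho^K/\sqrt K$, where $c_\Gamma>0$ depends only on $\Gamma$.
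\end{itemize}
\end{theorem}

Thus $\rho$ is the exact geometric rate at which longer runs remove ambiguity. If patients with the same record differ at most twofold in measurement intensity, then runs of four visits determine the mean to within 2.5\% of the biomarker's range. Taking $K$ proportional to $\log(1/\epsilon)$ in (a) shows that errors of size $\epsilon$ in the run means change $\mu_0$ by at most a constant times a fixed power of $\epsilon$.

For estimation, let $\Y\subset[0,1]$ be finite and contain $0$ and $1$, as for a rounded and rescaled lab value. Fix $0<a<b$ and $\Lambda>0$. Let $\mathcal M_E$ and $\mathcal M_M$ be the models that satisfy 3E and 3M, respectively, together with
\begin{equation}\label{eq:class}
a\le\kappa_u\le b,\qquad
|\kappa_u(z\mid t,h)-\kappa_u(z\mid t',h')|\le\Lambda\Big(|t-t'|+\sum_l|t_l-t_l'|\Big)
\end{equation}
for all $u,z$ and all records $h,h'$ with the same marks. Heterogeneity is then at most $\Gamma=b/a$. We observe $n$ patients at each level of a binary exposure $A$, and estimate
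\[
\beta_a=\int_0^1\{\E[Y(t)\mid A=1]-\E[Y(t)\mid A=0]\}\,dt .
\]

Divide $[0,1]$ into bins of length $\delta$. At each grid time $t\in\{0,\delta,\dots,1-\delta\}$, a patient's \textit{coarsened record} $r$ lists the past marks in order and the bins in which they fell. Let $n_t(r,w)$ count the patients with coarsened record $r$ whose marks in the next bin are exactly $w$. The estimator $\widehat\beta_a$ is the difference between the outputs of Algorithm~\ref{alg} in the two exposure groups.

\begin{algorithm}[H]
\caption{Extrapolation of run means}\label{alg}
\begin{algorithmic}[1]
\STATE For each grid time $t$ and each $r$ with at most $K$ visits, compute $\widehat\mu_1,\dots,\widehat\mu_K$ from \eqref{eq:qE} or \eqref{eq:qM}, replacing $p(t,h\oplus w)$ by $n_t(r,w)$.
\STATE Let $\mathcal X=\{1,1+\delta,1+2\delta,\dots\}\cap[1,\Gamma]$. By linear programming, find a probability measure $\widehat P$ on $\mathcal X\times\{0,1\}$ that minimizes $\max_{1\le k\le K}\Gamma^{-k}\big|\int x^k(m-\widehat\mu_k)\,P(dx,dm)\big|$.
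\STATE Impute $\widehat\mu_0=\int m\,d\widehat P$ at time $t$ for every patient with coarsened record $r$. Impute $1/2$ if $r$ has more than $K$ visits or a required count is zero.
\STATE Average the imputed values over patients and grid times.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Let $\mathcal M$ be $\mathcal M_E$ or $\mathcal M_M$. There are positive constants $c_0,c_1,C_1$, depending only on $(a,b,\Lambda,|\Y|)$, such that for all large $n$,
\[
\exp\big(-C_1\sqrt{\log n}\big)\ \le\ \inf_{\widetilde\beta}\,\sup\,\E|\widetilde\beta-\beta_a|\ \le\ \exp\big(-c_1\sqrt{\log n}\big).
\]
The infimum is over all estimators, and the supremum is over a model in $\mathcal M$ for each exposure group. The upper bound holds for $\widehat\beta_a$ with $K=\lfloor c_0\sqrt{\log n}\rfloor$ and $1/\delta=\lceil K^3\{(1+\Gamma^2)/\rho\}^K\rceil$. The lower bound already holds in the product model \eqref{eq:product} with a time-constant frailty and a constant ordering probability.
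\end{theorem}

The risk falls faster than any power of $1/\log n$ and more slowly than any power of $1/n$. The proofs use Chebyshev approximation and moment matching, as in the estimation of unseen species \citep{wu}. The additional device in the lower bound is a feedback function that makes the visit times exactly Poisson, so that they reveal nothing about which model is true.

\section{Assessing the assumptions}

We relax the conditions of Theorem~\ref{thm:id} in four ways. Assumption \ref{a:reg} and positivity hold throughout, and the tail condition holds in Settings A--C.

\head{Setting A: Discarding empty visits}
The product model and Assumption 3E hold, but the analyst keeps only the measured visits.

\head{Setting B: Unmeasured drivers of ordering with an exact assay}
The product model holds and the full record is kept. Ordering depends on $U$, and the biomarker is measured without error.

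\head{Setting C: Reactions that depend on unmeasured health}
Both 3E and 3M hold, except that the factor $c$ may depend on $u$.

\head{Setting D: Heavier tails}
Assumption 3E holds. For a given $\alpha\in(0,1)$, the tail condition is required only of $\xi_u^\alpha$ instead of $\xi_u$.

\begin{theorem}\label{thm:sharp}
In each of Settings A--D there are two models for a binary biomarker that give the same law to the available data, but different values of $\E Y(t)$ at every $t$.
\end{theorem}

Using these models for the exposed group shows that the exposure effect is not identified. Setting D shows that, on the scale of tails $\exp(-x^\alpha)$, the exponent $\alpha=1$ of the gamma distribution is the boundary for Theorem~\ref{thm:id}. Table~\ref{tab} summarizes the conclusions for the product model.

\begin{table}[H]
\centering\small
\caption{Identification in the product model under Assumptions \ref{a:reg} and \ref{a:tail}.}\label{tab}
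\begin{tabular}{llll}
\toprule
Assay & Ordering depends on & Data used & Always identified\\
\midrule
Noisy ($f_t>0$) & Record and $U$ & All visits & Yes\\
Noisy or exact & Record, with $\omega<1$ & All visits & Yes\\
Exact & Record, with $\omega<1$ & Measured visits & No\\
Exact & Record and $U$ & All visits & No\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Recommendations}

Exposure effects can be identified from EHR data when unmeasured health and feedback act together and neither has a parametric model. The visiting process does not have to be recovered first.

\head{Keep the empty visits and their times}
Discarding empty visits can turn an identified effect into an unidentified one. The relevant information is how a lab value varies with the number of visits just before it.

\head{What parametric joint models contribute}
Under our assumptions, a frailty distribution and a linear link are unnecessary for identification. By Theorem~\ref{thm:rate}, however, some restriction beyond the Lipschitz class is necessary for root-$n$ inference. A root-$n$ interval should be read as conditional on such a restriction. The run means offer a check on it. For example, EHRJoint predicts that they are linear in $k$ before the first measurement.

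\head{Limitations and extensions}
The minimax rate is slow. We do not claim that Algorithm~\ref{alg} outperforms parametric methods at present sample sizes, and we have not determined the constant in the exponent. The algorithm also needs a bound $\Gamma$ on heterogeneity. Exact identification requires that visits can occur arbitrarily close together and that every patient can be measured. This excludes fixed schedules and hard thresholds, which are Cases 1-1 and 1-5 of \citet{du}. Finally, 3M is multiplicative. It remains open whether identification holds when a latent variable and every past result enter a probit ordering model additively.

\section*{Supplementary Materials}

For a signed measure $S$, we write $S(\varphi)=\int\varphi\,dS$, and $|S|$ is its total variation measure.

\subsection*{S1. Proof of Theorem \ref{thm:id}}

\begin{lemma}\label{lem:ratio}
Let $(\xi,m)$ and $(\xi',m')$ take values in $(0,\infty)\times[0,1]$, and let $\xi$ and $\xi'$ each have an exponential moment. If $\E[\xi^km]/\E\xi^k=\E[\xi'^km']/\E\xi'^k$ for all integers $k\ge1$, then $\E m=\E m'$.
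\end{lemma}

\begin{proof}
Take the two pairs independent and put $W=\sqrt{\xi\xi'}$. Cross-multiplying gives $\E[W^{2k}(m-m')]=0$ for $k\ge1$. Since $W\le(\xi+\xi')/2$, it has an exponential moment. So $\varphi(s)=\E[(m-m')\cos(sW)]$ is analytic on a strip around the real axis. Its derivatives of positive order vanish at $0$, so it is constant. Averaging over $[0,T]$ gives
\[
\E(m-m')=\E\Big[(m-m')\frac{\sin(TW)}{TW}\Big].
\]
Because $W>0$, the right side tends to $0$ as $T\to\infty$ by dominated convergence.
\end{proof}

Call a quantity \textit{identified} if it agrees in any two models of the class that give the same law to the record. For $t>0$, the density $p(t,\cdot)$ is identified almost everywhere. By Assumption \ref{a:reg} it is identified everywhere, including at ties. Fix $(t,h)$ with $p(t,h)>0$. Appending visits at time $t$ leaves the exponential factor in \eqref{eq:lik} unchanged.

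\textbf{Runs under 3E.} Applying 3E repeatedly gives
\[
L_u(t,h\oplus\circ^{k-1}\oplus y)=C_k\,L_u(t,h)\,\xi_u^kf_u(y),
\]
with $C_k>0$ free of $u$ and $y$. Integrating over $u$ and normalizing over $y$ proves \eqref{eq:qE}.

\textbf{Runs under 3M.} In the same way,
\[
L_u(t,h\oplus(y_1,\dots,y_k))=C_k(y_1,\dots,y_{k-1})\,L_u(t,h)\,\xi_u^k\prod_{l=1}^kf_u(y_l),
\]
where $C_k>0$ depends on neither $u$ nor the last value $y_k$. Define
\[
\phi_k(y_1,\dots,y_k)=\frac{\int\xi_u^k\prod_lf_u(y_l)\,\nu(du)}{\int\xi_u^k\,\nu(du)} .
\]
This is a finite, positive, symmetric probability density with marginals $q_k$. In the $l$-th ratio in \eqref{eq:qM}, the factor $C_k(w_l)$ cancels. By symmetry, that ratio equals
\[
\frac{\phi_k(y_1,\dots,y_{l-1},y_l,y_0,\dots,y_0)}{\phi_k(y_1,\dots,y_{l-1},y_0,y_0,\dots,y_0)} .
\]
The product telescopes to $\phi_k(y_1,\dots,y_k)/\phi_k(y_0,\dots,y_0)$, as in \citet{brook}. This proves \eqref{eq:qM}.

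\textbf{Part (a).} In both cases $q_k$ is identified for every $k\ge1$. For a Borel set $B$, apply Lemma~\ref{lem:ratio} with $u\sim\nu$, $\xi=\xi_u$ and $m=\int_Bf_u$. It shows that $\int_Bq_0$ is identified. Averaging over the observed law of $H(t)$ gives $\Prob\{Y(t)\in B\}$.

Suppose instead that errors are Gaussian with a common variance and that 3M holds only for $y$ in an open interval $I$. The same argument gives $\phi_k$ on $I^k$ up to a constant. As a Gaussian location mixture, $\phi_k$ is real analytic on $\mathbb R^k$. It is therefore identified everywhere, and (a) follows as before.

\textbf{Part (b).} Let $V=V(U)\in[0,1]$, and write $\overline V(t,h)=\int V\,d\nu_{t,h}$. Suppose that $\overline V(t,\cdot)$ is identified wherever $p(t,\cdot)>0$. We make two observations.

First, $\overline V(s,\cdot)$ is identified for $0<s<t$. Indeed, $p(s,h)\overline V(s,h)$ is the integral of $p(t,\cdot)\overline V(t,\cdot)$ over all continuations of $h$ on $(s,t]$.

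Second, put $V^+=V\int_Bf_U(y\mid t)\,dy$. By the likelihood formulas above, $\int\xi^kV^+d\nu/\int\xi^kd\nu$ equals
\[
\int_Bq_k(y)\,\overline V(t,h\oplus\circ^{k-1}\oplus y)\,dy
\quad\text{or}\quad
\int_{\Y^{k-1}\times B}\phi_k(\boldsymbol y)\,\overline V(t,h\oplus\boldsymbol y)\,d\boldsymbol y
\]
under 3E or 3M, respectively. These are identified for $k\ge1$, so Lemma~\ref{lem:ratio} identifies $\overline{V^+}(t,\cdot)$.

Start with $V=1$ at the latest time and alternate the two observations backward. This identifies $\E\prod_l\int_{B_l}f_U(y\mid t_l)\,dy$, which is the joint law.

\textbf{Part (c).} The odds $\omega/(1-\omega)$ equal $\int p(t,h\oplus y)\,dy/p(t,h\oplus\circ)$, so $\omega$ is identified. Replacing $\omega$ by $\omega^*$ multiplies $L_u$ by $\omega^*/\omega$ at each measured visit and by $(1-\omega^*)/(1-\omega)$ at each empty visit. These factors are identified and free of $u$. Hence the new density of the record is identified, and $\nu_{t,h}$ is unchanged wherever that density is positive. Integrating $q_0$ against the new density gives the result.\qed

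\subsection*{S2. Proof of Theorem \ref{thm:finite}}

Let $Q_j$ be the Chebyshev polynomial of degree $j$ for the interval $[1,\Gamma^2]$, normalized by $Q_j(0)=1$. Its roots lie in that interval. Its maximum absolute value there is
\[
\|Q_j\|=\frac{2}{\rho^j+\rho^{-j}}\in[\rho^j,2\rho^j],
\]
attained with alternating signs at $j+1$ points $v_0<\dots<v_j$.

\begin{lemma}\label{lem:stable}
Let $(\xi,m)$ and $(\xi',m')$ take values in $[1,\Gamma]\times[0,1]$. Suppose that numbers $b_1,\dots,b_K$ satisfy $|\E\xi^k(m-b_k)|+|\E\xi'^k(m'-b_k)|\le\epsilon\Gamma^k$ for $1\le k\le K$. Then $|\E m-\E m'|\le2\rho^K+(1+\Gamma^2)^K\epsilon$.
\end{lemma}

\begin{proof}
Take the pairs independent. Then
\[
\E[(\xi\xi')^k(m-m')]=\E[\xi^k(m-b_k)]\,\E\xi'^k-\E\xi^k\,\E[\xi'^k(m'-b_k)]
\]
has absolute value at most $\epsilon\Gamma^{2k}$. Write $Q_K(v)=1+\sum_{k\ge1}d_kv^k$. Its roots are at least $1$, so $\sum_k|d_k|\Gamma^{2k}\le(1+\Gamma^2)^K$. The claim follows from
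\[
\E(m-m')=\E[Q_K(\xi\xi')(m-m')]-\sum_{k=1}^Kd_k\,\E[(\xi\xi')^k(m-m')].\qedhere
\]
\end{proof}

Run means do not change when $\xi$ is multiplied by a constant. We may therefore rescale both intensities into $[1,\Gamma]$. Part (a) is then Lemma~\ref{lem:stable} with $b_k=\mu_k$. Part (b) needs three constructions, which are used again in S4 and S5.

\begin{lemma}\label{lem:cheb}
For each $j\ge1$ there is a finitely supported signed measure $S_0$ on $[1,\Gamma^2]$, of total variation $1$, such that
\[
S_0(v^k)=0\ \ (1\le k\le j),\qquad S_0(1)\ge\rho^j,\qquad S_0(\sqrt v)\ge\frac{\rho^j}{\sqrt{\pi(j+1)}} .
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be $(-1)^j$ times the divided difference at $v_0,\dots,v_j$, viewed as a signed measure. It annihilates polynomials of degree below $j$, its weights alternate in sign, and $\Delta(1/(v+s))=\prod_i(v_i+s)^{-1}$. Let $S_0$ be $v^{-1}\Delta$ scaled to total variation $1$. Then the stated moments vanish and $S_0(1)>0$. Since $S_0$ and $Q_j$ both alternate in sign, $S_0(1)=S_0(Q_j)=\|Q_j\|$.

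Next, $v^{-1/2}=\pi^{-1}\int_0^\infty s^{-1/2}(v+s)^{-1}ds$, and $\prod_i(1+s/v_i)\le e^{(j+1)s}$. Hence
\[
S_0(\sqrt v)\ge\frac{S_0(1)}{\pi}\int_0^\infty s^{-1/2}e^{-(j+1)s}ds=\frac{S_0(1)}{\sqrt{\pi(j+1)}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:even}
Let $1\le j\le\infty$. Let $S$ be a signed measure on $(0,\infty)$ with all absolute moments finite and $S(x^k)=0$ for even $k$ with $2\le k\le2j$. Put $B=4(1+x)|S|$ and $B'=B+xS$. Draw $\xi$ and $\xi'$ from the normalized versions of $B$ and $B'$, and set
\[
m=\tfrac12+\frac{dS}{dB}(\xi),\qquad m'=\tfrac12+\frac{dS}{dB'}(\xi').
\]
Then $m,m'\in[1/4,3/4]$, the run means agree for $1\le k\le2j$, and
\[
\mu_0-\mu_0'=\frac{S(1)S(x)}{B(1)B'(1)} .
\]
\end{lemma}

\begin{proof}
Both $B$ and $B'$ dominate $4|S|$, which gives the range of $m$ and $m'$. Also
\[
\mu_k-\tfrac12=\frac{S(x^k)}{B(x^k)},\qquad \mu_k'-\tfrac12=\frac{S(x^k)}{B(x^k)+S(x^{k+1})}.
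\]
For even $k$ in the stated range the numerators vanish. For odd $k$ the denominators agree. Setting $k=0$ gives the last formula.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $B_0$ be a probability measure on $(0,\infty)$ with all moments finite, let $m(x)\in[1/4,3/4]$, and put $\mu_k=B_0(x^km)/B_0(x^k)$. Let $B_j$ be the probability measure proportional to $x^jB_0$. There is a model satisfying Assumptions \ref{a:reg} and 3E with the following properties.
\begin{itemize}
\item[(i)] After $j$ empty visits and no measurement, $(\xi_u,m_u)$ has the law of $(x,m(x))$ with $x\sim B_j$, up to a constant multiple of $\xi_u$. After a measurement, $\xi_u$ is constant.
\item[(ii)] For every $K$, the law of the first $K$ visits depends only on $\mu_1,\dots,\mu_K$.
\item[(iii)] The quantity $\E Y(t)-e^{-t}\mu_0$ depends only on $t$ and $(\mu_k)_{k\ge1}$.
\end{itemize}
\end{lemma}

\begin{proof}
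Let $\overline x_j$ be the mean of $B_j$. A hidden state $x(t)$ starts with law $B_0$. Just after each point of a unit-rate Poisson process it is redrawn from $B_{j+1}$, where $j$ is the number of earlier visits. Here $U$ consists of the initial state, the Poisson points, and independent draws from every $B_{j+1}$ at every point.

Take $\omega=1/2$. Until the first measurement, and after $j$ visits, let $\lambda=x(t)/\overline x_j$ and $Y(t)\sim\mathrm{Bernoulli}\{m(x(t))\}$. Afterward let $\lambda=1$ and $Y(t)\sim\mathrm{Bernoulli}(1/2)$. A visit at time $t$ does not change $x(t)$, so 3E holds.

Suppose the state has law $B_j$ just after the $j$-th empty visit. Let $\pi_s(dx)$ be the probability that, a time $s$ later, there has been no new visit and the state lies in $dx$. Conditioning on the last redraw gives
\[
\pi_s(dx)=e^{-(1+x/\overline x_j)s}B_j(dx)+\int_0^s\pi_{s'}(1)\,e^{-(1+x/\overline x_j)(s-s')}\frac{x}{\overline x_j}B_j(dx)\,ds' .
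\]
Substitution shows that $\pi_s=e^{-s}B_j$ is a solution, and it is unique by Gr\"onwall's inequality. So visits have observed rate $1$, and the conditional law of the state stays $B_j$ until the next visit tilts it to $B_{j+1}$. This proves (i) by induction.

The record is therefore a unit-rate Poisson process with tests ordered by fair coin tosses. A first measurement at the $k$-th visit is $\mathrm{Bernoulli}(\mu_k)$, and later ones are $\mathrm{Bernoulli}(1/2)$. The same calculation applies at ties, so $p(t,h)$ does not depend on the visit times. This gives Assumption \ref{a:reg} and (ii). Finally, $\mu_0$ enters $\E Y(t)$ only through the record with no visits, which has probability $e^{-t}$. This gives (iii).
\end{proof}

To prove part (b), take $j=\lceil K/2\rceil$ and let $S$ be the image of $S_0$ under $x=\sqrt v$. It is supported on $[1,\Gamma]$ and satisfies the conditions of Lemma~\ref{lem:even}, with $B(1)\le8\Gamma$ and $B'(1)\le9\Gamma$. The run means agree for $1\le k\le K$, and
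\[
\mu_0-\mu_0'\ge\frac{\rho^{2j}}{72\Gamma^2\sqrt{\pi(j+1)}}\ge\frac{\rho^{K+1}}{72\Gamma^2\sqrt{2\pi K}} .
\]
Lemma~\ref{lem:embed} turns the two pairs into the required models.\qed

\subsection*{S3. Proof of the upper bound in Theorem \ref{thm:rate}}

It suffices to treat one exposure group. Let $D=|\Y|+1$ be the number of marks, so that $\lambda_u\le Db$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $(a,b,\Lambda,D)$. Note that $(1+\Gamma^2)^KK^3\delta\le\rho^K$.

\textbf{Step 1: coarsening.} Let $h,h'$ have the same marks and at most $2K$ visits. Suppose that corresponding visit times differ by at most $\delta$, and that $|t-t'|\le\delta$. We claim that
\begin{equation}\label{eq:compare}
|\log L_u(t,h)-\log L_u(t',h')|\le CK^2\delta\quad\text{for all }u.
\end{equation}
By \eqref{eq:class}, the logarithm of each factor $\kappa_u$ in \eqref{eq:lik} changes by $O(K\delta)$. The integrand in \eqref{eq:lik} also changes by $O(K\delta)$, except when $s$ lies between $t$ and $t'$ or between two corresponding visit times. Those values of $s$ have measure at most $(2K+1)\delta$, and the integrand is bounded. This proves \eqref{eq:compare}.

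Fix a grid time $t$. Call $r$ or $w$ \textit{short} if it has at most $K$ visits, and choose a record $h_r$ compatible with each short $r$. Let $P(r,w)$ be the probability of the event counted by $n_t(r,w)$. For short $r$ and $w$, \eqref{eq:compare} gives
\begin{equation}\label{eq:cell}
P(r,w)=\mathrm{vol}(r,|w|)\;p(t,h_r\oplus w)\;e^{O(K^2\delta)}.
\end{equation}
Here $\mathrm{vol}(r,|w|)$ is the volume of the set of compatible visit times. It depends on $w$ only through its length, and is at least $\delta^{2K}/(2K)!$.

\textbf{Step 2: concentration.} Since $L_u\ge\min(a,1)^{2K}e^{-Db}$ on these events and $\log(1/\delta)=O(K)$, we have $P(r,w)\ge e^{-CK^2}$. Choose $c_0$ small enough that this is at least $n^{-1/2}$. Each short $r$ then also has probability at least $n^{-1/2}$.

At a given grid time the events $(r,w)$ are disjoint, as are the events $r$. So there are at most $2\sqrt n/\delta$ such events over all grid times. By Chernoff's bound, each count is within a factor $1\pm\delta$ of its mean, except with probability $2\exp(-\sqrt n\,\delta^2/3)$. As $1/\delta=n^{o(1)}$, all these bounds hold together with probability at least $1-1/n$ for large $n$. We work on that event.

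\textbf{Step 3: extrapolation.} By \eqref{eq:cell}, a ratio of counts for two sequences $w$ of the same length equals the corresponding ratio of $p(t,h_r\oplus w)$ up to a factor $e^{O(K^2\delta)}$. Formula \eqref{eq:qM} multiplies at most $K$ such ratios. In both classes, therefore,
\[
|\widehat\mu_k-\mu_k(t,h_r)|\le CK^3\delta,\qquad1\le k\le K.
\]
Take the true pair $(\xi_u,m_u)$ under $\nu_{t,h_r}$, with $\xi_u$ rescaled into $[1,\Gamma]$. Round $\xi_u$ down to $\mathcal X$ and replace $m_u$ by a $\mathrm{Bernoulli}(m_u)$ draw. This gives a feasible point of the linear program with objective at most $CK^3\delta+K\delta$. The same bound holds for $\widehat P$. Apply Lemma~\ref{lem:stable} to the true pair and $\widehat P$, with $b_k=\widehat\mu_k$:
\[
|\widehat\mu_0-\mu_0(t,h_r)|\le2\rho^K+C(1+\Gamma^2)^KK^3\delta\le C\rho^K.
\]

\textbf{Step 4: averaging.} By \eqref{eq:class}, $m_u=\sum_yy\kappa_u(y)/\sum_y\kappa_u(y)$ is Lipschitz in $t$ and the visit times. With \eqref{eq:compare}, this gives $|\E[Y(t)\mid r]-\mu_0(t,h_r)|\le CK^2\delta$ for short $r$. The empirical frequencies of the short records have total absolute error at most $\delta$. The other records have total probability at most $(Db)^K/K!\le C\rho^K$. Hence the average imputed value at $t$ is within $C\rho^K$ of $\E Y(t)$.

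Finally, $\E Y(t)$ is Lipschitz in $t$, because $m_u$ is Lipschitz between visits and a visit falls in $[s,t)$ with probability at most $Db(t-s)$. Replacing its integral by the grid average costs $O(\delta)$. The estimator is bounded, so its risk is at most $C\rho^K+C/n\le\exp(-c_1\sqrt{\log n})$.\qed

\subsection*{S4. Proof of the lower bound in Theorem \ref{thm:rate}}

We fix the unexposed group and construct two models, labeled $+$ and $-$, for the exposed group. In this section $K\ge1$ and $\delta\in(0,1)$ are chosen at the end.

\textbf{Step 1: construction.} Let $x_*=(a+b)/2$, and let $\gamma\le1/2$ be a small positive constant. Apply Lemma~\ref{lem:cheb} with $j=2K$ to the interval $[1,1+\gamma/x_*]$ and rescale. This gives a signed measure $S$ on $[x_*,x_*+\gamma]$, of total variation $1$, with
\[
S(x^k)=0\quad(1\le k\le2K),\qquad S(1)\ge e^{-C_\gamma K}.
\]
Let $\sigma(x)=\pm1$ be the sign of $S$, and draw the frailty $U=x$ from $|S|$. Put $\chi(t)=\gamma\max(\delta-t,0)$. Let $\psi(1)=1$, $\psi(0)=-1$, and $\psi(z)=0$ for every other mark. Define
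\[
\kappa_x^\pm(z\mid t,h)=x\,g^\pm(t,h)\{1\pm\sigma(x)\psi(z)\chi(t)\}.
\]
For any positive $g^\pm$, this is a product model with $\lambda=Dxg^\pm$ and $\omega=(D-1)/D$. It satisfies both 3E and 3M. The two values of $\beta_a$ differ by
\begin{equation}\label{eq:sep}
\frac{2S(1)}{D-1}\int_0^1\chi(t)\,dt=\frac{\gamma\delta^2S(1)}{D-1}.
\end{equation}

After $j$ visits, the law of $x$ given the record is proportional to $x^j\exp\{-xG\pm\sigma(x)W\}|S|(dx)$, where
\[
G=D\int_0^tg^\pm(s,h_{<s})\,ds,\qquad W=\sum_{l=1}^j\operatorname{artanh}\{\psi(z_l)\chi(t_l)\}.
\]
Write $\Phi_j(G,\pm W)$ for the mean of this law. We choose
\[
g^\pm=x_*/\Phi_j(G,\pm W).
\]
That is, along each record $G$ solves $dG/dt=Dx_*/\Phi_j(G,\pm W)$ with $G(0)=0$.

\textbf{Step 2: membership in the class.} The function $\Phi_j$ takes values in $[x_*,x_*+\gamma]$. Its partial derivatives are $-\mathrm{Var}(x)$ and $\mathrm{Cov}\{x,\sigma(x)\}$, both at most $\gamma$ in absolute value for every $j$. So the differential equation has a unique solution, and $g^\pm\le1$.

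Now move the visit times by a total amount $d$. This changes the number of past visits on a set of times of measure at most $d$. Elsewhere it changes $W$ by at most $2\gamma d$. By Gr\"onwall's inequality, $G$ changes by at most $Cd$, with $C$ free of $\gamma,\delta,K$ and $j$. Also $G$ is $D$-Lipschitz in $t$. It follows that $\kappa^\pm$ is $C\gamma$-Lipschitz and within $C\gamma$ of $x_*$. Fix $\gamma$ small enough that \eqref{eq:class} holds and $x_*+\gamma\le b$.

\textbf{Step 3: the observed laws.} The observed intensity of mark $z$ is the mean of $\kappa^\pm_x(z)$ given the record. Put $\tau=\tanh W$ and use $e^{\pm\sigma W}=(1\pm\sigma\tau)\cosh W$. The observed intensity is then $x_*\{1+\psi(z)\chi(t)\theta^\pm\}$, where
\[
\theta^\pm=\frac{\tau\pm\epsilon^\pm}{1\pm\tau\epsilon^\pm},\qquad
\epsilon^\pm=\frac{S(x^{j+1}e^{-xG})}{|S|(x^{j+1}e^{-xG})},
\]
with $G$ computed in the respective model. These intensities sum to $Dx_*$. So in both models the visit times form a Poisson process of rate $Dx_*$, and marks after time $\delta$ are independent and uniform.

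The quantity $\tau$ is the same function of the record in both models. Since $|\epsilon^\pm|\le1$,
\[
|\theta^\pm-\tau|=\frac{|\epsilon^\pm|(1-\tau^2)}{1\pm\tau\epsilon^\pm}\le2|\epsilon^\pm|.
\]
Let $t\le\delta$ and $j<K$, so that $G\le D\delta$. The measure $S$ annihilates $x^{j+1}$ times the Taylor polynomial of $e^{-xG}$ of degree $K-1$. Therefore
\[
|\epsilon^\pm|\le(b/a)^Ke^{bD}(bD\delta)^K\le(C\delta)^K.
\]

Couple the two records by using the same visit times and matching the marks in order. They can differ only if more than $K$ visits fall in $[0,\delta]$, or if one of the first $K$ marks fails to match. The total variation distance between their laws is thus at most
\[
(Dx_*\delta)^K+4K(C\delta)^K\le(C_2\delta)^K
\]
for a constant $C_2\ge1$.

\textbf{Step 4: conclusion.} Take $K=\lceil\sqrt{\log(2n)}\rceil$ and $\delta=e^{-K}/C_2$. The distance is at most $1/(2n)$ for one patient, and so at most $1/2$ for the sample. By Le Cam's two-point argument, every estimator has risk at least one quarter of \eqref{eq:sep} in one of the two models. That quantity is at least $e^{-CK}\ge\exp(-C_1\sqrt{\log n})$.\qed

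\subsection*{S5. Proof of Theorem \ref{thm:sharp}}

For Settings A--C, let $U\in\{0,1\}$ with $\Prob(U=u)=\theta_u$. The two models take $\theta_1=1/3$ and $\theta_1=2/3$. Put $a_u(t)=1/(4\theta_u-t)$, so that
\[
\theta_u\,a_u(t)\exp\Big\{-\int_0^ta_u(s)\,ds\Big\}=\frac14,\qquad0\le t\le1 .
\]
Thus, in both models, an event with hazard $a_U$ has density $1/2$ on $[0,1]$, and $U$ is a fair coin given the time of the event. All intensities below are continuous and bounded, and $\xi_u>0$. So Assumptions \ref{a:reg} and \ref{a:tail} hold.

\textbf{Setting A.} Take $Y(t)=U$, $\omega=1/2$ and $\eta(t)=2a_U(t)$. Let $g=1$ until the first measurement. After a first measurement with value $y_1$, let $g=1/\{2a_{y_1}(t)\}$. The first measurement has hazard $a_U$, and later ones occur at rate $1/2$. The measured visits therefore have the same law in both models, whereas $\E Y(t)=\theta_1$.

\textbf{Setting B.} Take $Y(t)=U$, $\eta_u=1+a_u$ and $\zeta_u=a_u/(1+a_u)$. Let $g=v=1$ until the first measurement. Afterward let $g=1/\eta_{y_1}$ and $v=1/(4\zeta_{y_1})$. Since $\zeta_u\in[3/11,3/4]$, every $\zeta_uv$ is a probability. Before the first measurement, empty visits occur at rate $1$ and the measurement has hazard $a_U$. After it, $\lambda=1$ and $\omega=1/4$. The full record has the same law in both models, whereas $\E Y(t)=\theta_1$.

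\textbf{Setting C.} Take $Y(t)\sim\mathrm{Bernoulli}\{(1+2U)/4\}$ and $\omega=1/2$. Let $\lambda=a_U(t)$ until the first visit and $\lambda=1$ afterward. The full record has the same law in both models, whereas $\E Y(t)=(1+2\theta_1)/4$.

\textbf{Setting D.} We adapt the oscillating densities of \citet{stieltjes}. With $\vartheta=\alpha\pi/2<\pi/2$, let
\[
S(dx)=x^{-1}\exp(-x^\alpha\cos\vartheta)\sin(x^\alpha\sin\vartheta)\,dx,\qquad x>0.
\]
This measure is finite and has all absolute moments. For real $k>0$, taking the imaginary part of $\int_0^\infty x^{k-1}\exp(-x^\alpha e^{-i\vartheta})\,dx$ gives
\[
S(x^k)=\frac{\sin(k\pi/2)}{\alpha}\int_0^\infty s^{k/\alpha-1}e^{-s}\,ds .
\]
So all even moments of positive order vanish, and $S(x)>0$. Letting $k\downarrow0$ gives $S(1)=\pi/2$.

Lemma~\ref{lem:even} with $j=\infty$ yields two pairs with $\mu_k=\mu_k'$ for all $k\ge1$ and $\mu_0>\mu_0'$. Lemma~\ref{lem:embed} yields two models with the same law of the record, whose means differ by $e^{-t}(\mu_0-\mu_0')$ at time $t$. For large $x$, each $B_j$ has density at most a polynomial times $\exp(-x^\alpha\cos\vartheta)$. By Lemma~\ref{lem:embed}(i), $\xi_u^\alpha$ therefore has an exponential moment given every record.\qed

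\end{document}
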